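\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Hamiltonian Collisions and Sampling from Polytopes\\ in $\Ot(\sqrt m)$ Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

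\begin{titlepage}
\maketitle
\begin{abstract}
The classical interior point method optimizes over a polytope with $m$ constraints in $\R^d$ using $\Ot(\sqrt m)$ matrix factorizations. The best known sampler with the same cost per iteration uses $\Ot(m)$ iterations. We close this gap. Given concentric balls inside and outside a polytope, we sample from its uniform distribution, or from any density proportional to $e^{-c^\top x}$ on it, to total variation error $\eps$ in expected time $\Ot(m^{3/2}d^{\omega-1})$. Here $\omega$ is the matrix multiplication exponent and time is measured in exact real arithmetic. The dependence on $1/\eps$, on the ratio of the radii and on the size of $c$ is polylogarithmic. No warm start or isotropic rounding is needed. For $m=O(d)$, the exponent of the running time drops from $3.38$ to $2.88$.

For polytopes defined by difference constraints, the same algorithm takes expected time $\Ot(m^{3/2})$ and estimates the volume in time $\Ot(m^2/\eps^2)$. In particular, a nearly uniform linear extension of a poset with $n$ elements and $m$ given relations can be drawn in expected time $\Ot((n+m)^{3/2})$. The standard bound is $\Ot(n^3)$. The proofs combine (1) a constant spectral gap for a version of Hamiltonian Monte Carlo in which forces are replaced by random collisions, (2) an exact simulation of this process that handles one constraint at a time, and (3) an annealing schedule along which the total simulated time is $\Ot(\sqrt m)$.
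\end{abstract}
\thispagestyle{empty}
\end{titlepage}

{\hypersetup{linkcolor=black}\tableofcontents}
\newpage

\section{Introduction}

Many logconcave densities have the form $e^{-f}$ with
\begin{equation}\label{eq:ridge}
f(x)=c^\top x+\sum_{i=1}^m\psi_i(a_i^\top x),
\end{equation}
where each $\psi_i$ is a convex function of one variable. Lee, Song and Vempala \cite{lsv18} showed how much this structure can help. When the $\psi_i$ have bounded derivatives of all orders, $f$ is well-conditioned and the vectors $a_i$ are incoherent, they sample with polylogarithmically many gradient evaluations.

This paper treats hard constraints, where there is no smoothness and no condition number. The input is a polytope
\begin{equation}\label{eq:input}
K=\{x\in\R^d:\ s_i(x):=a_i^\top x-b_i>0\text{ for }i\in[m]\},\qquad B(x_0,r)\subseteq K\subseteq B(x_0,R),
\end{equation}
together with $x_0,r,R$, a vector $c$, and an accuracy $\eps\in(0,1/2)$. The goal is to sample from the density proportional to $e^{-c^\top x}$ on $K$. This problem underlies volume computation \cite{dfk91}, and for large $c$ it contains linear programming.

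Throughout, $\Ot$ hides powers of $L=\log\big(m\,(R/r)(2+R\|c\|)/\eps\big)$. We work in the real RAM, in which arithmetic, $\exp$, $\log$ and exact uniform and Gaussian variates have unit cost. We write $\omega$ for a valid matrix multiplication exponent, such as $2.372$.

\paragraph{Barrier methods.} Path following with the logarithmic barrier solves a linear program in $\Ot(\sqrt m)$ iterations \cite{ren88}. Each iteration factors a matrix $A^\top DA$ with $D$ diagonal, in time $O(md^{\omega-1})$. A long line of work has used barriers for sampling with the same cost per iteration \cite{kn12,lv18,kv24,koo26}. The strongest result is due to Gu, Shi, Tian and Yang.

\begin{theorem}[{\cite[Theorem 2]{gsty26}}]
The uniform distribution on the polytope \eqref{eq:input} can be sampled to total variation error $\eps$ in time $\Ot(m^2d^{\omega-1})$.
\end{theorem}

Their algorithm takes $\Ot(m)$ iterations. This nearly matches the worst-case Poincar\'e constant of the uniform distribution in the barrier metric, so it is the natural limit for a diffusive walk in that metric. Table~\ref{table} lists earlier bounds. We address the following question.

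\emph{Can a polytope be sampled in as few iterations as the logarithmic barrier method needs to optimize over it?}

\begin{table}[t]
\begin{center}\small
\begin{tabular}{|l|l|l|l|l|}\hline
\textbf{method}&\textbf{iterations}&\textbf{cost per iteration}&\textbf{time if $m=O(d)$}&\textbf{reference}\\\hline
Hit-and-run&$d^4$&$md$&$d^6$&\cite{lv06a}\\\hline
Ball walk&$d^{3.5}$&$md^{0.186}$ (amortized)&$d^{4.69}$&\cite{jllv}\\\hline
Dikin walk&$md^2$&$md^{\omega-1}$&$d^{5.38}$&\cite{kn12}\\\hline
Weighted Dikin walk&$d^{41/16}$&$md^{\omega-1}$&$d^{4.94}$&\cite{koo26}\\\hline
Riemannian HMC&$md^{2/3}$&$md^{\omega-1}$&$d^{4.04}$&\cite{lv18}\\\hline
Barrier proximal sampler&$m$&$md^{\omega-1}$&$d^{3.38}$&\cite{gsty26}\\\hline
Collision HMC&$\sqrt m$&$md^{\omega-1}$&$d^{2.88}$&This paper\\
\quad (difference constraints)&$\sqrt m$&$m$&$d^{1.5}$&\\\hline
\end{tabular}
\end{center}
\caption{Uniform sampling without a warm start, with logarithmic factors omitted. Earlier entries are as reported in \cite{gsty26}. Our costs per iteration are amortized. Oracle algorithms, whose rounding step was improved further in \cite{lpst26}, take time linear in $m$ and remain preferable when $m$ is a large power of $d$.}\label{table}
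\end{table}

\subsection{Results}

Our first result answers the question for every polytope.

\begin{theorem}[General polytopes]\label{thm:dense}
For any input \eqref{eq:input}, we can output a point whose law is within total variation distance $\eps$ of the density proportional to $e^{-c^\top x}$ on $K$. The algorithm performs $\Ot(\sqrt m)$ factorizations and takes expected time $\Ot(m^{3/2}d^{\omega-1})$.
\end{theorem}

\begin{remark}
The theorem also covers potentials \eqref{eq:ridge} on $K$ with piecewise linear $\psi_i$, such as hinge, quantile and $\ell_1$ losses. Add one variable $t_i$ of cost $1$ for each term and one constraint for each linear piece, and truncate $t_i$ from above.
\end{remark}

The algorithm does not need an exact factorization. A preconditioner that is accurate in trace is enough, and on a graph a low-stretch spanning tree provides one. A \emph{difference constraint} is an inequality $x_u-x_v>b$ or $\pm x_u>b$.

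\begin{theorem}[Difference constraints]\label{thm:graph}
If all constraints in \eqref{eq:input} are difference constraints, then the sample in Theorem~\ref{thm:dense} can be produced in expected time $\Ot(m^{3/2})$. In expected time $\Ot(m^2/\eps^2)$, we can also estimate $\int_Ke^{-c^\top x}\d x$ within a factor $1\pm\eps$ with probability $3/4$.
\end{theorem}

Optimization over these polytopes is dual to minimum cost flow, and $\Ot(m^{3/2})$ is the running time of the interior point method of Daitch and Spielman \cite{ds08}. Examples include Lipschitz functions on a graph, Gelfand--Tsetlin polytopes and order polytopes.

\begin{corollary}[Linear extensions]\label{cor:poset}
Let a partial order on $n$ elements be generated by $m$ given relations. A linear extension within total variation distance $\eps$ of uniform can be drawn in expected time $\Ot((n+m)^{3/2})$. The number of linear extensions can be estimated within a factor $1\pm\eps$, with probability $3/4$, in expected time $\Ot((n+m)^2/\eps^2)$. Here $\Ot$ hides powers of $\log(n/\eps)$.
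\end{corollary}

To our knowledge, the best previous sampling bound for general posets is $\Ot(n^3)$ \cite{bd99,hub06}. Ours is polynomially smaller when $m\le n^{2-\Omega(1)}$, and it is never larger by more than logarithmic factors. The algorithm of \cite{hub06} is exact, while ours is approximate.

\begin{remark}[Limitations]
Each factorization is used for many rank-one operations, so we do not claim that $\Ot(\sqrt m)$ black-box linear system solves suffice. We match the logarithmic barrier method, and not the faster optimization algorithms of \cite{ls14,cls19}. We do not analyze bit complexity.
\end{remark}

\subsection{HMC with collisions and its spectral gap}

Hamiltonian Monte Carlo (HMC) draws a Gaussian velocity and follows the ODE $x''=-\nabla f(x)$. Near a steep wall this ODE is expensive to solve. Algorithm~\ref{alg:hmc} integrates only the linear part of \eqref{eq:ridge}. Each remaining force is replaced by elastic collisions with an auxiliary particle, whose typical speed $\sigma_i$ is a parameter. The collision rule is the velocity jump of Monmarch\'e, Rousset and Zitt \cite{mrz}. We apply it to each term separately, as is done in factorized bouncy samplers \cite{pdw12,bvd18}. Exact HMC with reflections at linear constraints appears in \cite{pp14}.

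\begin{algorithm}
\caption{One step of HMC with collisions}\label{alg:hmc}
\begin{algorithmic}[1]
\Procedure{CollisionHMC}{$x,T$}\Comment{Theorem~\ref{thm:gap}}
\State With probability $1/2$, \Return $x$.
\State Draw $v\sim\mathcal N(0,I)$ and a duration uniform in $[0,T]$.
\State For this duration, follow $x'=v$, $v'=-c$, interrupted by collisions.
\State \quad Let $\gamma$ be the $\mathcal N(0,1)$ density, $z_i=a_i^\top v+\sigma_i\zeta$ and $\tau_i^2=\|a_i\|^2+\sigma_i^2$.
\State \quad Row $i$ collides with mark $\zeta\in\R$ at rate $\big(\psi_i'(a_i^\top x)\,z_i\big)_+\gamma(\zeta)\,\d\zeta$.
\State \quad The collision sets $v\leftarrow v-2z_ia_i/\tau_i^2$.\Comment{Lemma~\ref{lem:lazy}}
\State \Return the final position.
\EndProcedure
\end{algorithmic}
\end{algorithm}

Our standing assumptions for this process are that $a_i\ne0$, that $\sigma_i\ge\|a_i\|$, that each $\psi_i\in C^2(\R)$ is convex, that $\pi\propto e^{-f}$ is a probability density, and that $\E_\pi|\psi_i'(a_i^\top x)|<\infty$.

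\begin{theorem}[Spectral gap]\label{thm:gap}
Suppose also that $|\psi_i'|\le\sigma_i\psi_i''$ for every $i$. Let $C_P$ be the Poincar\'e constant of $\pi$. If $T\ge20+4\sqrt{C_P}$, then Algorithm~\ref{alg:hmc} is reversible with respect to $\pi$ and has spectral gap at least $1/48$.
\end{theorem}

The bound does not involve $m$, $d$, the smoothness of $f$, or any norm of the Gram matrix $AA^\top$. The last point is what allows a spanning tree to serve as the mass matrix.

\subsection{Techniques}

We anneal through the densities proportional to $e^{-c^\top x}\prod_is_i(x)^w$ as $w$ decreases from $1$ to $0$. Barrier cooling of this kind is used in \cite{lv18,kv24,gsty26}. Halving $w$ takes $\Ot(\sqrt{mw})$ phases.

Within a phase we use the constant Euclidean metric $\sum_ia_ia_i^\top/\hat s_i^2$, where $\hat s_i$ exceeds the mean of $s_i$ by a logarithmic factor. A slack rarely exceeds $\hat s_i$. Hence the potential is essentially $w$-strongly convex in this metric, and by Theorem~\ref{thm:gap} a phase needs simulated time $\Ot(1/\sqrt w)$. The two powers of $w$ cancel, so each halving costs time $\Ot(\sqrt m)$. The metric requires only $m$ scalars up to constant factors, and logarithmically many samples provide them. We never estimate a covariance matrix.

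One unit of time is simulated with $\Ot(m)$ operations on single rows. A constraint with slack $s$ can be ignored for a time proportional to $s$, and a logconcave slack is rarely much smaller than its mean.

Relaxation in time $\sqrt{C_P}$ is known for underdamped Langevin dynamics and randomized HMC \cite{clw23,lw22,el24}, and our test function comes from that work. The corresponding bound for the bouncy particle sampler in \cite{lw22} loses a power of the dimension. The new step in Theorem~\ref{thm:gap} is Lemma~\ref{lem:collision}, which bounds the whole error caused by collisions in terms of the dissipation they produce.

\paragraph{Outline of paper.} Section~\ref{sec:sim} constructs and simulates the collision process, and Section~\ref{sec:gap} proves its spectral gap. Section~\ref{sec:warm} implements one annealing phase. Section~\ref{sec:main} proves the sampling results. Standard facts are collected in Appendix~\ref{app:prelim}, and the integration bound is proved in Appendix~\ref{app:volume}.

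\section{Exact Simulation of the Collision Process}\label{sec:sim}

Let $Z_t=(X_t,V_t)$ be the process in lines 4--7 of Algorithm~\ref{alg:hmc}, started from $\mu=\pi\otimes\mathcal N(0,I)$. We abbreviate $\psi_i'(a_i^\top x)$ to $\psi_i'$. The total collision rate is
\[
\Lambda(x,v)=\sum_i\E_\zeta(\psi_i'z_i)_+ ,\qquad\text{and}\qquad \E_\mu\Lambda\le\Gamma:=\sum_i\tau_i\E_\pi|\psi_i'|<\infty .
\]
It is convenient to give each collision an outgoing mark $\zeta'=\zeta-2z_i\sigma_i/\tau_i^2$. The map $(v,\zeta)\mapsto(v',\zeta')$ is then the reflection of $\R^{d+1}$ with normal $(a_i,\sigma_i)$, and it changes the sign of $z_i$.

\subsection{Time reversal}

\begin{lemma}\label{lem:reverse}
The process has finitely many collisions in bounded time and is stationary. For each $T$, the paths $(X_t,V_t)_{t\le T}$ and $(X_{T-t},-V_{T-t})_{t\le T}$ have the same law, up to their values at collision times.
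\end{lemma}

\begin{proof}
A path with $k$ collisions is determined by its initial state and by the times, rows $i_j$ and marks $\zeta_j$ of its collisions. In these variables its density is proportional to
\begin{equation}\label{eq:path}
\exp\Big(-f(X_0)-\tfrac12\|V_0\|^2-\int_0^T\Lambda(X_t,V_t)\,\d t\Big)\prod_{j=1}^k(\psi_{i_j}'z_{i_j})_+\,\gamma(\zeta_j).
\end{equation}
The reversed path is a path of the same type with marks $-\zeta_j'$. The change of variables consists of flights, reflections and sign changes, so it preserves volume. The value of $z_{i_j}$ is the same in both directions. Conservation of energy gives
\[
c^\top X_0+\tfrac12\|V_0\|^2+\tfrac12\textstyle\sum_j\zeta_j^2=c^\top X_T+\tfrac12\|V_T\|^2+\tfrac12\sum_j\zeta_j'^2 .
\]
Finally, $\Lambda(x,v)-\Lambda(x,-v)=\sum_i\psi_i'\,a_i^\top v$ is the time derivative of $\sum_i\psi_i(a_i^\top X_t)$. These identities show that \eqref{eq:path} is invariant under reversal.

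In particular, on the event of finitely many collisions up to time $t$, the state $(X_t,-V_t)$ has the same law as $Z_0$ on this event. That law is at most $\mu$. The expected number of collisions before $T$ is therefore at most $T\Gamma$, so collisions do not accumulate. The remaining claims follow.
\end{proof}

\subsection{Bounding the speeds}

Call the path \emph{$\lambda$-regular} on an interval if $|a_i^\top V_t|\le\lambda\sigma_i$ there for all $i$, and every collision there has $|\zeta|\le\lambda$.

\begin{lemma}\label{lem:speed}
The path is $\lambda$-regular on $[0,T]$ except with probability $O\big(m(1+T\Gamma)e^{-\lambda^2/4}\big)$.
\end{lemma}

\begin{proof}
Velocities are affine in time between collisions. So it suffices to check times $0$ and $T$ and both sides of each collision. A standard Gaussian pair $(v,\zeta)$ violates one of the bounds with probability $p\le\min\{1,2(m+1)e^{-\lambda^2/2}\}$. By stationarity and Cauchy--Schwarz, the expected number of collisions with a violating incoming pair is at most $T\sum_i\E|\psi_i'|\cdot\tau_i\sqrt p=T\Gamma\sqrt p$. Outgoing velocities are covered by Lemma~\ref{lem:reverse}.
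\end{proof}

\subsection{Lazy simulation}

An \emph{inspection} of row $i$ reads $a_i^\top X_t$ and $a_i^\top V_t$, and may add a multiple of $a_i$ to the velocity.

\begin{lemma}\label{lem:lazy}
Suppose that $|\psi_i'|\le1/\rho_i$ for positive $1$-Lipschitz functions $\rho_i$. There is an algorithm that can be coupled to agree exactly with the process for as long as the path is $\lambda$-regular. The expected number of inspections it makes during this part of $[0,T]$ is
\[
O\Big(m+\lambda T\sum_i\sigma_i\,\E_\pi\frac1{\rho_i(a_i^\top x)}\Big),
\]
with $O(\log m)$ additional work per inspection.
\end{lemma}

\begin{proof}
Generate the process from independent Poisson point processes, one for each row, with intensity $\d t\,\gamma(\zeta)\d\zeta\,\d y$ on $y>0$. A point is a collision if $y<(\psi_i'z_i)_+$.

When row $i$ is inspected, put $\rho=\rho_i(a_i^\top X_t)$ and set a deadline $\rho/(2\lambda\sigma_i)$ later. On a regular path, $\rho_i(a_i^\top X)$ stays in $[\rho/2,3\rho/2]$ until the deadline. Every collision of row $i$ in this period therefore has $y\le(2/\rho)(2\lambda\sigma_i)$. Schedule the next inspection at the deadline or at the first Poisson point with $y\le4\lambda\sigma_i/\rho$, whichever is earlier. At a Poisson point, test whether it is a collision. A priority queue orders the inspections. No collision is missed while the path is regular.

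Let $I_i=\int\lambda\sigma_i/\rho_i(a_i^\top X_t)\,\d t$, taken over the regular part of $[0,T]$. The expected number of Poisson points examined for row $i$ is at most $6\E I_i$. Each period that ends at its deadline contributes at least $1/3$ to $I_i$. Stationarity bounds $\E I_i$ and gives the lemma.
\end{proof}

\section{Spectral Gap for HMC with Collisions}\label{sec:gap}

The mean rate at which row $i$ changes the velocity is $-\psi_i'h_i(x,v)\,a_i$, where
\[
h_i(x,v)=2\,\E_\zeta\big[(z_i/\tau_i)^2\,\mathbf 1\{\psi_i'z_i>0\}\big].
\]
Hamiltonian dynamics corresponds to $h_i=1$. For bounded $G(x,v)$, define the dissipation
\[
\cE_i(G;x)=\E_{v,\zeta}\big[(\psi_i'z_i)_+\,(G(x,v')-G(x,v))^2\big],\qquad \cE(G)=\sum_i\E_{x\sim\pi}\cE_i(G;x),
\]
where $(v,\zeta)$ is standard Gaussian and $v'$ is the outgoing velocity.

\begin{lemma}[Error of one row]\label{lem:collision}
If $|\psi_i'|\le\sigma_i\psi_i''$, then for every $x$,
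\[
\big|\psi_i'\,\E_v[G\,(h_i-1)]\big|\le1.1\sqrt{\psi_i''\,\cE_i(G;x)} .
\]
\end{lemma}

We first deduce the theorem from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Reversibility follows from Lemma~\ref{lem:reverse}. Put $D_t=\|g(X_0)-g(X_t)\|_{L^2}$. The Dirichlet form of the lazy chain at $g$ equals $\frac1{4T}\int_0^TD_t^2\,\d t$. By Fact~\ref{fact:bochner}, it suffices to bound this below for functions
\[
g=-\Delta\varphi+\nabla f^\top\nabla\varphi,\qquad\varphi\in C_c^\infty(\R^d),\qquad \E_\pi g^2=1 .
\]
Such a function $g$ is bounded and has mean zero. The same fact gives
\begin{equation}\label{eq:bochner}
\E\|\nabla^2\varphi\|_F^2+\sum_i\E\big[\psi_i''\,(a_i^\top\nabla\varphi)^2\big]=1,\qquad \E\|\nabla\varphi\|^2\le C_P .
\end{equation}

\textbf{The test function:} Let $\Psi(x,v)=v^\top\nabla\varphi(x)$. The generator of the process maps $\Psi$ to $Q-\Xi$, where
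\[
Q=v^\top\nabla^2\varphi\,v-\nabla f^\top\nabla\varphi,\qquad \Xi=\sum_i\psi_i'\,(a_i^\top\nabla\varphi)(h_i-1).
\]
We have $\E_vQ=-g$ and $\Var_vQ=2\|\nabla^2\varphi\|_F^2$. Hence $\E_\mu[gQ]=-1$ and $\E_\mu Q^2\le3$. By stationarity,
\[
\E[g(X_0)Q(Z_t)]\le-1+\sqrt3\,D_t .
\]
Also, $\E[g(X_0)\Psi(Z_0)]=0$ and $|\E[g(X_0)\Psi(Z_T)]|\le\sqrt{C_P}$. Let $G_t(z)=\E[g(X_0)\mid Z_t=z]$. Multiplying Dynkin's formula for $\Psi$ by $g(X_0)$ and taking expectations gives
\begin{equation}\label{eq:main}
T\le\sqrt{C_P}+\sqrt3\int_0^TD_t\,\d t+\int_0^T\big|\E_\mu[G_t\,\Xi]\big|\,\d t .
\end{equation}

\textbf{Total dissipation:} Let $F_t(z)=\E[g(X_t)\mid Z_0=z]$. The process $F_{T-t}(Z_t)$ is a bounded martingale with terminal value $g(X_T)$. Conditioning on the time of the next collision shows that it is continuous between collisions. At a collision it jumps by $F_{T-t}(x,v')-F_{T-t}(x,v)$. The expected sum of its squared jumps is at most $\E g(X_T)^2=1$, and by stationarity this expectation equals $\int_0^T\cE(F_t)\,\d t$.

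Lemma~\ref{lem:reverse} gives $G_t(x,v)=F_t(x,-v)$. Since the collision is a measure-preserving involution that negates $z_i$, we may replace $(\psi_i'z_i)_+$ by $|\psi_i'z_i|/2$ in the definition of $\cE_i$. In this form $\cE$ is unchanged by $v\mapsto-v$. Therefore $\int_0^T\cE(G_t)\,\d t\le1$.

\textbf{Conclusion:} Lemma~\ref{lem:collision}, Cauchy--Schwarz and \eqref{eq:bochner} give $|\E_\mu[G_t\,\Xi]|\le1.1\sqrt{\cE(G_t)}$. So the last term of \eqref{eq:main} is at most $1.1\sqrt T\le T/4$. The first term is also at most $T/4$. It follows that $\frac1T\int_0^TD_t\,\d t\ge1/(2\sqrt3)$, and the Dirichlet form is at least $1/48$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collision}]
Drop the index $i$ and assume $\psi'\neq0$. Put $\alpha=\|a\|/\tau$ and $\beta=\sigma/\tau$, so that $\alpha^2+\beta^2=1$ and $\alpha\le\beta$. Let
\[
\xi=a^\top v/\|a\|,\qquad y=\alpha\xi+\beta\zeta=z/\tau,\qquad y^\perp=\beta\xi-\alpha\zeta .
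\]
The variables $y$ and $y^\perp$ are independent standard Gaussians. The collision negates $y$, and it fixes $y^\perp$ and the part of $v$ orthogonal to $a$.

We have $h=\E[y^2+\operatorname{sign}(\psi')\,y|y|\mid v]$. The term $y^2$ is even under the collision, but we can replace it by an odd term with the same conditional mean:
\[
\E[y^2\mid v]-1=\alpha^2(\xi^2-1)=\frac\alpha\beta\,\E[y\,y^\perp\mid v].
\]
Thus $h-1=\E[yk\mid v]$, where $k=\operatorname{sign}(\psi')|y|+(\alpha/\beta)y^\perp$ is unchanged by the collision. Writing $\Delta G=G(x,v)-G(x,v')$, we obtain
\[
\big|\E_v[G(h-1)]\big|=\tfrac12\big|\E[\Delta G\cdot yk]\big|\le\tfrac12\sqrt{\E[|y|(\Delta G)^2]}\,\sqrt{\E[|y|k^2]} .
\]
Here $\E[|y|(\Delta G)^2]=2\cE_i(G;x)/(\tau|\psi'|)$, and $\E[|y|k^2]\le\E|y|^3+\E|y|=3\sqrt{2/\pi}<2.4$. Multiply by $|\psi'|$ and use $|\psi'|/\tau\le\psi''$.
\end{proof}

\section{Hard Constraints from a Warm Start}\label{sec:warm}

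Fix a bounded polytope with $m$ slacks $s_i$, a number $w\in[0,1]$, and the density
\[
\pi(x)\propto e^{-c^\top x}\prod_is_i(x)^w\quad\text{on the polytope}.
\]
Let $\eta\le m^{-10}$ be smaller than an absolute constant, and put $q=\lceil\log(1/\eta)\rceil+3$. In this section $\Ot$ hides powers of $q$. A measure $\nu$ is \emph{$B$-warm} for $\pi$ if $\nu\le B\pi$.

Given positive scales $\hat s_i$, write $u_i=s_i/\hat s_i$ and $M=\sum_ia_ia_i^\top/\hat s_i^2$. The scales are \emph{good} if
\[
\frac1{C_1q}\le\E_\pi u_i\le\frac1{8q}\qquad\text{for all }i,
\]
where $C_1$ is an absolute constant fixed in Section~\ref{sec:scales}.

\subsection{Smoothing the constraints}

Put $\delta=\eta^4$. Let $\ell(u)=-\log u$ on $[\delta,1]$, and extend $\ell$ to $\R$ by its second-order Taylor polynomials at $\delta$ and at $1$. Define
\[
W(u)=e^{-u/\delta}+e^{(u-1)/\delta},\qquad\psi=w\ell+W,\qquad \tilde f(x)=c^\top x+\sum_i\psi(u_i(x)),
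\]
and let $\tilde\pi\propto e^{-\tilde f}$ on $\R^d$. Define the $1$-Lipschitz function $\rho$ by $\rho(u)=\delta e^{u/\delta}$ for $u\le0$, by $\rho(u)=\delta+u$ on $[0,1/2]$, and by $\rho(1-u)=\rho(u)$.

\begin{lemma}\label{lem:psi}
We have $\psi''\ge w$, $|\psi'|\le6/\rho$ and $|\psi'|\le2\psi''$.
\end{lemma}

\begin{proof}
For $u\le\delta$ we have $\ell'=(u-2\delta)/\delta^2$, and for $u\ge1$ we have $\ell'=u-2$. So $\ell''\ge1$ everywhere. The inequality $1+t\le e^t$ gives $|\ell'|\le4/\rho$ and $|W'|\le2/\rho$. On $[-1,3]$ we have $|\ell'|\le2\ell''$. Outside this interval, $|\ell'|\le4/\rho\le1/(\delta\rho)\le W''$. Finally, $|W'|\le\delta W''$.
\end{proof}

\begin{lemma}\label{lem:tv}
If the scales are good, then $\tilde\pi$ and $\pi$ are within total variation distance $O(\eta)$.
\end{lemma}

\begin{proof}
Let $K'=\{x:2\eta^2\le u_i\le1/4\text{ for all }i\}$. Fact~\ref{fact:1d} gives $\pi(K')\ge1-O(mq\eta^2)\ge1-\eta$. Let $Z$ be the integral of $e^{-c^\top x}\prod_iu_i^w$ over the polytope. On $K'$, this integrand and $e^{-\tilde f}$ agree within a factor $1\pm\eta$. So it suffices to prove $\int e^{-\tilde f}\le(1+O(\eta))Z$.

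By Pr\'ekopa's theorem, the function
\[
F(\theta)=\int_{\min_iu_i\ge\theta}\exp\Big(-c^\top x-w\sum_i\ell(u_i)\Big)\d x
\]
is logconcave. Since $\ell(u)\ge-\log u$ for $u\ge\delta$, both $F(\eta^2)$ and $F(2\eta^2)$ lie in $[(1-\eta)Z,Z]$. Hence $F(-k\eta^2)\le(1-\eta)^{-k-1}Z$ for $k\ge1$. If $\min_iu_i<-k\eta^2$, then $\sum_iW(u_i)\ge e^{k/\eta^2}$. Therefore
\[
\int e^{-\tilde f}\le F(-\eta^2)+\sum_{k\ge1}F(-(k+1)\eta^2)\exp(-e^{k/\eta^2})\le(1+O(\eta))Z.\qedhere
\]
\end{proof}

The walls are very steep, but their steepness enters the cost only through a logarithm.

\begin{lemma}\label{lem:moment}
If the scales are good, then $\Var_{\tilde\pi}u_i\lesssim1$ and $\E_{\tilde\pi}[1/\rho(u_i)]\lesssim q^2$.
\end{lemma}

\begin{proof}
Let $p$ be the density of $u=u_i$ under $\tilde\pi$, and let $\bar u$ be its mean. By Lemma~\ref{lem:tv} and Fact~\ref{fact:1d}, $u\in[\Omega(1/q),1/4]$ with probability at least $0.9$. Since $p$ is logconcave, Fact~\ref{fact:1d} gives $1/q\lesssim\bar u\le1/4$, $\Var u\lesssim1$ and $p(u)\lesssim1/|u-\bar u|$.

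In particular, $p\lesssim1/\bar u$ on $[0,\bar u/2]\cup[1/2,1]$, while $1/\rho\le2/\bar u$ on $[\bar u/2,1/2]$. So $[0,1]$ contributes $O(\log(1/\delta)/\bar u)=O(q^2)$ to the expectation.

For $u<0$ we have $1/\rho=|\chi'|$ with $\chi(u)=e^{-u/\delta}$. By Pr\'ekopa's theorem, $-\log p=\chi+\chi_1$ for some convex $\chi_1$. Integration by parts gives
\[
\E\big[(\chi'(u)-\chi'(\bar u))(u-\bar u)\big]+\E\big[(\chi_1'(u)-\chi_1'(\bar u))(u-\bar u)\big]=1 .
\]
Both integrands are nonnegative, and the first is at least $\bar u|\chi'(u)|/2$ when $u<0$. Thus the region $u<0$ contributes at most $2/\bar u$. The same argument with $\chi(u)=e^{(u-1)/\delta}$ shows that $u>1$ contributes $O(1)$.
\end{proof}

\subsection{Preconditioners}

\begin{definition}\label{def:solver}
A \emph{row solver of cost $\cT\ge\mathrm{nnz}(A)$} takes positive scales $\hat s$. In time $O(\cT)$ it constructs a matrix $P$, possibly implicitly, such that
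\[
0\prec P\preceq M,\qquad\tr(P^{-1}M)\le m\log^{O(1)}m,
\]
and it computes all the numbers $a_i^\top P^{-1}a_i$. In time $O(\cT)$ it can apply $P^{-1}$, draw from $\mathcal N(0,P^{-1})$, and store or output a vector $y$. For a stored vector $y$, in time $O(\cT/m)$ it can return $a_i^\top y$ or add a multiple of $P^{-1}a_i$ to $y$.
\end{definition}

\begin{lemma}\label{lem:solver}
Every polytope has a row solver of cost $O(md^{\omega-1})$. A polytope given by difference constraints has one of cost $m\log^{O(1)}m$.
\end{lemma}

\begin{proof}
In general, take $P=M$ and compute $P^{-1}A^\top$ explicitly. A row operation then takes time $O(d)$. For independent standard Gaussians $\xi_i$, the vector $\sum_i\xi_iP^{-1}a_i/\hat s_i$ has covariance $P^{-1}$.

For difference constraints, add a ground vertex whose value is fixed at $0$. Then $M$ is the grounded Laplacian of a multigraph with resistances $\hat s_i^2$. This graph is connected because the polytope is bounded. Abraham and Neiman \cite{an12} find a spanning tree of total stretch $O(m\log m\log\log m)$ in time of the same order. Let $P$ be the grounded Laplacian of this tree. Then $P\preceq M$, and $a_i^\top P^{-1}a_i/\hat s_i^2$ is the stretch of edge $i$, which gives the trace bound.

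Store $y$ by its differences across tree edges. Under $\mathcal N(0,P^{-1})$ these differences are independent, and applying $P^{-1}$ takes linear time. The value $a_i^\top y$ is a signed sum along a tree path. Adding $P^{-1}a_i$ adds to each edge of that path its signed resistance. The data structure of Kelner, Orecchia, Sidford and Zhu \cite{kosz13} supports these two path operations in time $O(\log m)$ each.
\end{proof}

\subsection{Sampling}

We use the following convention to account for errors. A procedure \emph{carries $\nu$ to $\pi$ with defect $\eta'$ and cost $B$} if, on input distributed as $\nu$, we can discard an event of probability at most $\eta'$ so that two things hold on the retained event. The output has a law that is at most $\pi$, and the running time has expectation at most $B$. Discarding takes place only in the analysis and may use extra randomness. The same bounds then hold for any input measure that is at most $\nu$. So defects and costs add when procedures are composed.

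\begin{lemma}[One phase]\label{lem:phase}
Suppose we are given good scales and a row solver of cost $\cT$. Let $T_w=\min\{w^{-1/2},\sqrt m\}$. There is a procedure \textsc{Phase} that builds one preconditioner and has the following property. If $\nu$ is within total variation distance $O(\eta)$ of a distribution that is $20$-warm for $\pi$, then \textsc{Phase} carries $\nu$ to $\pi$ with defect $O(\eta)$ and cost $\Ot(T_w\cT)$.
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg:hmc} for $\tilde f$ in the coordinates $P^{1/2}x$. The rows become $\tilde a_i=P^{-1/2}a_i/\hat s_i$. Choose $\sigma_i=2+\|\tilde a_i\|$. Then
\[
\sum_i\sigma_i\le2m+\sqrt{m\tr(P^{-1}M)}=\Ot(m).
\]

\textbf{Number of steps:} Lemmas~\ref{lem:psi} and~\ref{lem:moment} verify the assumptions of Theorem~\ref{thm:gap}. We have $\nabla^2\tilde f\succeq wM\succeq wP$ and $\tr(P\Cov\tilde\pi)\le\sum_i\Var_{\tilde\pi}u_i\lesssim m$. By Fact~\ref{fact:poincare}, the Poincar\'e constant in the new coordinates is $O(T_w^2)$. So we can take $T=O(T_w)$.

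By Lemma~\ref{lem:tv}, at the price of defect $O(\eta)$ we may assume that the input is $21$-warm for $\tilde\pi$. The chain is lazy and has gap $1/48$. After $O(q)$ steps its law is within $\eta$ of $\tilde\pi$, and hence within $O(\eta)$ of $\pi$. Discard the excess over $\pi$.

\textbf{Cost per step:} Every step of the exact chain starts from a $21$-warm law. So Lemmas~\ref{lem:speed} and~\ref{lem:lazy} apply with an extra factor $21$. Lemma~\ref{lem:moment} gives $\Gamma=\Ot(m)$. With $\lambda=C\sqrt q$ for a large constant $C$, all the paths are $\lambda$-regular except with probability $\eta$, and we discard the exception. Using $\rho/6$ in Lemma~\ref{lem:lazy}, the expected number of inspections is $\Ot(mT_w)$.

In the original coordinates, write the current flight as $x(t)=y_0+ty_1-\frac{t^2}2P^{-1}c$ and store the three coefficient vectors. A collision at time $t$ adds some multiple $\theta P^{-1}a_i$ to $y_1$, and adds $-t\theta P^{-1}a_i$ to $y_0$. So an inspection uses $O(1)$ row operations, each of cost $O(\cT/m)$.
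\end{proof}

\section{Sampling from Polytopes and More}\label{sec:main}

It remains to (a) find an explicit first distribution, (b) connect it to the target by warm starts, and (c) obtain good scales along the way. Set $\eta=e^{-CL}$ for a large constant $C$.

\subsection{An explicit start}

We add one variable $h$ to create a known simple vertex. Put $H=R/\eta$, $y_0=-h$ and $y_j=x_j-x_{0,j}-h$ for $j\in[d]$. Define
\[
K^+=\{(x,h):\ x\in K,\ h>-H,\ y_0,\dots,y_d>0\}.
\]
The $d+2$ new constraints are difference constraints, and $K^+$ has $O(m)$ constraints in all. Its fiber over any $x\in K$ has length in $[H-R,H]$. So the $x$-marginal of the density proportional to $e^{-c^\top x}$ on $K^+$ is within $O(\eta)$ of the target. Moreover, the integral of $e^{-c^\top x}$ over $K^+$ is $(1\pm\eta)H$ times its integral over $K$.

From now on, $m$, $d$, $x$ and $s_i$ refer to $K^+$, except in the proof of the next lemma. For an affine function $l$, let $\pi_{l,w}\propto e^{-l}\prod_is_i^w$ on $K^+$. Put $l_0=\sum_jy_j$ and $l_1=c^\top x$.

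\begin{lemma}\label{lem:start}
Let $t_0=Cm^3/(r\eta)$. Then $\pi_{t_0l_0,1}$ is within distance $O(\eta)$ of the law under which the $y_j$ are independent with density $t_0^2ye^{-t_0y}$. Its normalizing constant is known within a factor $1\pm O(\eta)$.
\end{lemma}

\begin{proof}
The $y_j$ are coordinates with unit Jacobian. The unnormalized density is $\prod_jy_je^{-t_0y_j}$ times the product of the positive parts of the other $m+1$ slacks. Each of these slacks differs from its value at $y=0$ by a relative amount at most $2\sqrt d\,l_0/r$. Their product therefore differs from its value at $y=0$ by a relative amount at most $e^{\theta l_0}-1$, where $\theta=2(m+1)\sqrt d/r$. Under the product law, this has expectation $(1-\theta/t_0)^{-2(d+1)}-1\le\eta$.
\end{proof}

\subsection{The annealing schedule}

The next lemma uses logconcavity of rescaled partition functions, as in \cite{lv06b}.

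\begin{lemma}\label{lem:anneal}
In each of the following cases, $\pi(\pi/\pi'>e)\le\eta$.
\begin{enumerate}
\item $\pi=\pi_{tl,1}$ and $\pi'=\pi_{t'l,1}$, where $|t-t'|\le t'/(2q\sqrt{d+m})$.
\item $\pi=\pi_{l,w}$ and $\pi'=\pi_{l,w'}$, where $w\ge4/(mq^2)$ and $w'=w-\sqrt{w/m}/q$.
\item $\pi=\pi_{l,w}$ and $\pi'=\pi_{l,0}$, where $w<4/(mq^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta$ and $\theta'$ be the two values of the varying parameter, let $\Delta=\theta-\theta'$, and let $Z(\cdot)$ be the normalizing constant. Then
\[
\log\E_{\pi'}(\pi/\pi')^q=\log Z(\theta'+q\Delta)+(q-1)\log Z(\theta')-q\log Z(\theta).
\]
If $\log Z-\Phi$ is concave, then replacing $\log Z$ by $\Phi$ can only increase the right side. For convex $\Phi$, the result is at most $\frac12q^2\Delta^2\max\Phi''$, where the maximum is taken between $\theta'$ and $\theta'+q\Delta$.

In case 1 we may assume that $l$ is linear. Then $t^{d+m}Z(t)=\int e^{-l(y)}\prod_i(a_i^\top y-tb_i)_+\,\d y$, which is logconcave in $t$ by Pr\'ekopa's theorem. Taking $\Phi(t)=-(d+m)\log t$ gives the bound $1/2$.

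In the other two cases, $w\log(s/w)$ is jointly concave in $(s,w)$. So $w^{-mw}Z(w)$ is logconcave, and we take $\Phi(w)=mw\log w$. In case 2 we have $w'\ge w/2$, and the bound is $1$. In case 3 we use $\Phi(qw)-q\Phi(w)=mqw\log q\le2$ directly.

In all cases $\E_\pi(\pi/\pi')^{q-1}\le e^2$. Markov's inequality gives probability at most $e^{3-q}\le\eta$.
\end{proof}

The schedule $\pi_0,\dots,\pi_J$ has three stages.
\begin{enumerate}
\item Start from $\pi_{t_0l_0,1}$. Decrease $t$ by steps of type 1 until $tl_0$ varies by at most $1$ on $K^+$, and then move to $\pi_{0,1}$.
\item Move to $\pi_{tl_1,1}$ with $t=1/(1+2R\|c\|)$. Increase $t$ to $1$ by steps of type 1.
\item Decrease $w$ from $1$ to $0$ by steps of types 2 and 3.
\end{enumerate}
The moves to and from $\pi_{0,1}$ change the density by a factor at most $e$. So $\pi_{j-1}(\pi_{j-1}/\pi_j>e)\le\eta$ for every $j$.

The first two stages have $O(qL\sqrt m)$ phases, each with $T_w=1$. In the third stage, a range $[\bar w/2,\bar w]$ contains $O(q\sqrt{m\bar w})$ phases of type 2, each with $T_w=O(\bar w^{-1/2})$. There are $O(\log(mq))$ such ranges, and the last phase has $T_0=\sqrt m$. Writing $w_j$ for the exponent in $\pi_j$, we conclude that
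\begin{equation}\label{eq:length}
J\le\sum_{j=1}^JT_{w_j}=\Ot(\sqrt m).
\end{equation}

\subsection{Estimating the scales}\label{sec:scales}

By Fact~\ref{fact:1d}, there is an absolute constant $C_0$ such that $s_i/\E_{\pi_j}s_i\in[1/C_0,C_0]$ with $\pi_j$-probability at least $0.99$. The same event has $\pi_{j-1}$-probability at least $0.9$. Take $N=\Theta(q)$ independent samples from either distribution, and set
\begin{equation}\label{eq:scale}
\hat s_i=8qC_0\cdot(\text{the median of }s_i\text{ over the samples}).
\end{equation}
By a Chernoff bound, these scales are good for $\pi_j$, with $C_1=8C_0^2$, except with probability $\eta$.

The scales must be independent of the point being moved, since otherwise its start need not be warm. We therefore keep two groups of points and let each supply the scales for the other. This device is familiar from ensemble samplers \cite{gw10}.

\begin{algorithm}
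\caption{Sampling from a polytope}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{SamplePolytope}{$K,c,x_0,r,R,\eps$}\Comment{Theorem~\ref{thm:formal}}
\State Draw two groups of $N$ independent points from the product law in Lemma~\ref{lem:start}.
\For{$j=1,\dots,J$}
\For{$k=1,2$}
\State Compute $\hat s$ by \eqref{eq:scale} from the current points of group $3-k$.
\State Apply \textsc{Phase} for $\pi_j$ independently to each point of group $k$.\Comment{Lemma~\ref{lem:phase}}
\EndFor
\EndFor
\State \Return the first point of group $1$, without its coordinate $h$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Main result}

\begin{theorem}[General version of Theorems~\ref{thm:dense} and~\ref{thm:graph}]\label{thm:formal}
Consider an input \eqref{eq:input}, and suppose that $K^+$ has a row solver of cost $\cT$.
\begin{enumerate}
\item We can sample from the density proportional to $e^{-c^\top x}$ on $K$, to total variation error $\eps$, using $\Ot(\sqrt m)$ preconditioners and expected time $\Ot(\sqrt m\,\cT)$.
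\item We can estimate $\int_Ke^{-c^\top x}\d x$ within a factor $1\pm\eps$, with probability $3/4$, in expected time $\Ot(m\cT/\eps^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 2 is proved in Appendix~\ref{app:volume}. For part 1, run Algorithm~\ref{alg:main}.

\textbf{Correctness:} We claim that after phase $j$, on the retained event, the joint law of the $2N$ points is at most $\pi_j^{\otimes2N}$. For $j=0$ this holds with defect $O(N\eta)$, by Lemma~\ref{lem:start}.

For the induction step, it suffices to consider the input $\pi_{j-1}^{\otimes2N}$. Condition on group 2, and discard the event that its scales are not good. The points of group 1 are still independent with law $\pi_{j-1}$, and this law is within $\eta$ of a $3$-warm distribution for $\pi_j$. Lemma~\ref{lem:phase} carries them to $\pi_j^{\otimes N}$. The joint law is now at most $\pi_j^{\otimes N}\otimes\pi_{j-1}^{\otimes N}$. Applying the same argument to this product measure, with the groups exchanged, proves the claim. The total defect is $\eta_*=O(JN\eta)$.

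\textbf{Running time:} By Lemma~\ref{lem:phase} and \eqref{eq:length}, the cost on the retained event is at most an explicit bound $B=\Ot(\sqrt m\,\cT)$. Stop the algorithm and return $x_0$ if it exceeds time $2B/\eps$ or computes a nonpositive scale. On the retained event this happens with probability at most $\eps/2$. The total variation error is then at most $\eps/2+O(\eta_*)$, and the expected time is at most $B+2\eta_*B/\eps$. For $\eta=e^{-CL}$ with $C$ large, these are at most $\eps$ and $2B$.
\end{proof}

Theorems~\ref{thm:dense} and~\ref{thm:graph} follow from Theorem~\ref{thm:formal} and Lemma~\ref{lem:solver}.

\begin{proof}[Proof of Corollary~\ref{cor:poset}]
The order polytope is defined by $0<x_u<1$ and by $x_u<x_v$ for each given relation. These are $m+2n$ difference constraints. Up to a null set, the polytope is a disjoint union of simplices of volume $1/n!$, one for each linear extension \cite{sta86}. So its volume determines the number of linear extensions, and sorting the coordinates of a uniform point gives a uniform linear extension. Let $x_{0,u}$ be the rank of $u$ in a topological order, divided by $n+1$. Then \eqref{eq:input} holds with $r=1/(2n+2)$ and $R=\sqrt n$. Apply Theorem~\ref{thm:graph} with $c=0$.
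\end{proof}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{GSTY26}\small

\bibitem[AN12]{an12} I.~Abraham and O.~Neiman. Using petal-decompositions to build a low stretch spanning tree. In \emph{STOC}, 2012.

\bibitem[BD99]{bd99} R.~Bubley and M.~Dyer. Faster random generation of linear extensions. \emph{Discrete Math.}, 1999.

\bibitem[BL76]{bl76} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 1976.

\bibitem[BVD18]{bvd18} A.~Bouchard-C\^ot\'e, S.~Vollmer and A.~Doucet. The bouncy particle sampler. \emph{J. Amer. Statist. Assoc.}, 2018.

\bibitem[CFM04]{cfm04} D.~Cordero-Erausquin, M.~Fradelizi and B.~Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.}, 2004.

\bibitem[CLS19]{cls19} M.~B. Cohen, Y.~T. Lee and Z.~Song. Solving linear programs in the current matrix multiplication time. In \emph{STOC}, 2019.

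\bibitem[CLW23]{clw23} Y.~Cao, J.~Lu and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.}, 2023.

\bibitem[DFK91]{dfk91} M.~Dyer, A.~Frieze and R.~Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{J. ACM}, 1991.

\bibitem[DS08]{ds08} S.~Daitch and D.~Spielman. Faster approximate lossy generalized flow via interior point algorithms. In \emph{STOC}, 2008.

\bibitem[EL24]{el24} A.~Eberle and F.~L\"orler. Non-reversible lifts of reversible diffusion processes and relaxation times. \emph{Probab. Theory Related Fields}, 2024.

\bibitem[GSTY26]{gsty26} A.~Gu, B.~Shi, K.~Tian and H.~Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775, 2026.

\bibitem[GW10]{gw10} J.~Goodman and J.~Weare. Ensemble samplers with affine invariance. \emph{Commun. Appl. Math. Comput. Sci.}, 2010.

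\bibitem[Hub06]{hub06} M.~Huber. Fast perfect sampling from linear extensions. \emph{Discrete Math.}, 2006.

\bibitem[JLLV26]{jllv} H.~Jia, A.~Laddha, Y.~T. Lee and S.~Vempala. Reducing isotropy and volume to KLS: faster rounding and volume algorithms, 2026. Preliminary version in \emph{STOC}, 2021.

\bibitem[KLS95]{kls95} R.~Kannan, L.~Lov\'asz and M.~Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.}, 1995.

\bibitem[KN12]{kn12} R.~Kannan and H.~Narayanan. Random walks on polytopes and an affine interior point method for linear programming. \emph{Math. Oper. Res.}, 2012.

\bibitem[Koo26]{koo26} Y.~Kook. Beyond the $d^{2.5}$-mixing bound for Dikin walks on polytopes. arXiv:2607.13943, 2026.

\bibitem[KOSZ13]{kosz13} J.~Kelner, L.~Orecchia, A.~Sidford and Z.~A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. In \emph{STOC}, 2013.

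\bibitem[KV24]{kv24} Y.~Kook and S.~Vempala. Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling. In \emph{COLT}, 2024.

\bibitem[LPST26]{lpst26} Y.~P. Liu, R.~Peng, A.~Stepin and C.~Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.

\bibitem[LS14]{ls14} Y.~T. Lee and A.~Sidford. Path finding methods for linear programming. In \emph{FOCS}, 2014.

\bibitem[LSV18]{lsv18} Y.~T. Lee, Z.~Song and S.~Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv preprint, 2018.

\bibitem[LV06a]{lv06a} L.~Lov\'asz and S.~Vempala. Hit-and-run from a corner. \emph{SIAM J. Comput.}, 2006.

\bibitem[LV06b]{lv06b} L.~Lov\'asz and S.~Vempala. Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. \emph{J. Comput. System Sci.}, 2006.

\bibitem[LV07]{lv07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.

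\bibitem[LV18]{lv18} Y.~T. Lee and S.~Vempala. Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. In \emph{STOC}, 2018.

\bibitem[LW22]{lw22} J.~Lu and L.~Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.}, 2022.

\bibitem[MRZ23]{mrz} P.~Monmarch\'e, M.~Rousset and P.-A. Zitt. Exact targeting of Gibbs distributions using velocity-jump processes. \emph{Stoch. Partial Differ. Equ. Anal. Comput.}, 2023.

\bibitem[PdW12]{pdw12} E.~A.~J.~F. Peters and G.~de~With. Rejection-free Monte Carlo sampling for general potentials. \emph{Phys. Rev. E}, 2012.

\bibitem[PP14]{pp14} A.~Pakman and L.~Paninski. Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians. \emph{J. Comput. Graph. Statist.}, 2014.

\bibitem[Ren88]{ren88} J.~Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. \emph{Math. Program.}, 1988.

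\bibitem[Sta86]{sta86} R.~Stanley. Two poset polytopes. \emph{Discrete Comput. Geom.}, 1986.

\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

We write $a\lesssim b$ for $a=O(b)$, and $A$ for the matrix with rows $a_i^\top$. The Poincar\'e constant $C_P$ of $\pi$ is the least number such that $\Var_\pi g\le C_P\E_\pi\|\nabla g\|^2$ for all smooth $g$. Pr\'ekopa's theorem states that marginals of logconcave functions are logconcave.

\begin{fact}[One-dimensional estimates; see \cite{lv07}]\label{fact:1d}
Let $U$ have a logconcave density $p$ on $\R$, with mean $\bar u$. Then
\[
1/e\le\Pr[U\le\bar u]\le1-1/e,\qquad p(u)\lesssim\frac1{|u-\bar u|+\sqrt{\Var U}} .
\]
If $U\ge0$, then $\Pr[U\ge t\bar u]\le e^{1-t}$ and $\Pr[U\le t\bar u]\lesssim t$ for all $t>0$.
\end{fact}

\begin{fact}[\cite{bl76,kls95}]\label{fact:poincare}
If $\pi\propto e^{-f}$ with $f$ convex, then $C_P\lesssim\tr\Cov\pi$. If $\nabla^2f\succeq wI$ with $w>0$, then $C_P\le1/w$.
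\end{fact}

\begin{fact}[Bochner's identity and density; see \cite{cfm04}]\label{fact:bochner}
Let $\pi\propto e^{-f}$ with $f\in C^2(\R^d)$ convex. The functions $g=-\Delta\varphi+\nabla f^\top\nabla\varphi$ with $\varphi\in C_c^\infty(\R^d)$ are dense among the mean-zero functions in $L^2(\pi)$. They satisfy
\[
\E g^2=\E\|\nabla^2\varphi\|_F^2+\E[\nabla\varphi^\top\nabla^2f\,\nabla\varphi].
\]
Since $\E\|\nabla\varphi\|^2=\E[g\varphi]$, they also satisfy $\E\|\nabla\varphi\|^2\le C_P\E g^2$.
\end{fact}

\section{Deferred Proof for Integration (Section~\ref{sec:main})}\label{app:volume}

\begin{proof}[Proof of Theorem~\ref{thm:formal}, part 2]
Write $\pi_j=p_j/Z_j$, where $p_j$ is the explicit unnormalized density. We need $Z_J$, and Lemma~\ref{lem:start} provides $Z_0$. Let $X_j$ be the first point of group 1 after phase $j$. Make $n_0=\lceil CJ/\eps^2\rceil$ independent runs of Algorithm~\ref{alg:main}. Estimate each ratio $Z_{j-1}/Z_j$ by the average of $(p_{j-1}/p_j)(X_j)$ over the runs.

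Run the sampler at accuracy $\xi=e^{-C'L}$, with $C'$ so large that $n_0J^2\xi$ is smaller than any fixed constant we need. This affects only logarithmic factors in the running time. The stopping rule changes a run with probability at most $\xi$, so we may ignore it below.

Let $Y_j=\min\{e,(\pi_{j-1}/\pi_j)(X_j)\}$, and set $Y_j=0$ if this is undefined. Since $\pi_{j-1}(\pi_{j-1}/\pi_j>e)\le\eta$, the truncation is active with probability $O(\xi)$, and $\E Y_j=1\pm O(\xi)$.

We claim that $\E[Y_jY_k]=1\pm O(\xi)$ for $j<k$. Up to error $O(\xi)$, the state after phase $j$ has law $\pi_j^{\otimes2N}$. Weight this law by $Y_j$ and normalize. The result is a product measure in which only the first factor has changed. That factor is $3$-warm for $\pi_j$, and so it is within $O(\eta)$ of a $20$-warm distribution for $\pi_{j+1}$. Group 1 moves first, so its old positions are not used to compute scales in phase $j+1$. The proof of part 1 therefore applies from this state, and $X_k$ has law within $O(\xi)$ of $\pi_k$. This proves the claim.

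Let $1+e_j$ be the average of $Y_j$ over the runs. Since $0\le Y_j\le e$, the claim gives
\[
\E\sum_je_j^2+\E\Big(\sum_je_j\Big)^2\lesssim\frac J{n_0}+J^2\xi .
\]
For large $C$ and $C'$, with probability at least $3/4$ no truncation is active in any run, $\sum_je_j^2\le\eps^2/4$ and $|\sum_je_j|\le\eps/4$. On this event $|\sum_j\log(1+e_j)|\le\eps/2$. Our estimate of $Z_0/Z_J$ equals the true value times $\prod_j(1+e_j)$, which gives the required accuracy. The expected time is $n_0\cdot\Ot(\sqrt m\,\cT)=\Ot(m\cT/\eps^2)$.
\end{proof}

\end{document}
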